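# Kernel matrices beyond the relative rank condition: optimal conditions and a cubic correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove non-asymptotic bounds for the eigenvalues and eigenvectors of a kernel matrix that remain valid when the eigenvalues have moved by much more than the spectral gap. They apply to general Mercer kernels and to eigenvalues of any index and multiplicity. The relative rank condition of Stankewitz and Wahl is replaced by three weaker conditions, each of which is necessary for consistency in the worst case. We also sharpen both of their error bounds and identify the leading term of the eigenvalue error. It contains a correction given by the pointwise cube of a Green function.

## 1 Introduction

Kernel PCA, spectral clustering and diffusion maps use eigenvectors of a kernel matrix in place of eigenfunctions of an integral operator. The asymptotic theory of this approximation goes back to Koltchinskii and Giné [KG00]. Finite-sample bounds adapted to the local structure of the spectrum come from relative perturbation theory [JW23].

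Stankewitz and Wahl [SW26, Theorem 2.6] developed this approach for kernels with large multiplicities and unbounded eigenfunctions. Under a local Weyl law, they control the block belonging to an eigenvalue $\mu_r$ with gap $g_r$ and relative rank $\mathbf r_r$, provided that
$$\frac{\mu_r}{g_r}\,\mathbf r_r\le c\,\frac n{\log n}.\tag{1.1}$$
Bae and Polonik [BP26] treat general index sets. Their expansions likewise need a weighted norm of the perturbation to be small.

Condition (1.1) keeps the eigenvalue bias, which can be of order $\mu_r\mathbf r_r/n$, below the gap. However, a bias shared by neighbouring eigenvalues does not rotate eigenvectors. Such a shift is classical in spiked models [BY12]. Dinh, Le and Ho [DLH26] recently removed it for a leading block of bounded dimension that is well separated from the remaining spectrum. They assume dimension-free moment bounds for linear and quadratic forms of the features. Concentration of quadratic forms also underlies the spectral laws of [FMPW26, MM26, C26]. Such hypotheses fail for localized features, such as wavelets or heat kernels at small times.

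We determine how far one can go beyond (1.1) without these hypotheses. Besides sampling noise, there are two obstructions. The shift may vary over the sample space. Even if it does not, a term of order $n^{-2}$ acts differently on different eigenfunctions and can reverse the order of the eigenvalues. We prove spectral concentration as long as both effects are smaller than the gap, and show that it can fail once either is comparable to the gap.

The proof uses no perturbation series. It follows the resolvent along a path from the population to the sample, in a norm whose truncation concentrates without any a priori bound. Compensating the drift along such a path is an idea used by Cheng and Montanari [CM24]. Subtracting a self-energy, with the cube of the Green function as the first remaining term, is familiar from weak-disorder expansions for random Schrödinger operators, see e.g. [E09].

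Section 2 states the results and Section 3 applies them to the examples of [SW26]. Sections 4 and 5 contain the probabilistic and deterministic parts of the proof. Section 6 proves optimality.

## 2 Spectral expansions for kernel matrices

### 2.1 Problem setup

Let $X_1,\dots,X_n$, $n\ge2$, be independent with law $P$ on a measurable space $\mathcal X$.

**Assumption 1 (Mercer expansion).** For all $x,y\in\mathcal X$ we have $k(x,y)=\sum_j\lambda_j\phi_j(x)\phi_j(y)$, where $\lambda_1\ge\lambda_2\ge\dots>0$ is a finite or summable sequence and $(\phi_j)$ is orthonormal in $L^2(P)$.

The matrix $K=(k(X_i,X_{i'})/n)_{i,i'\le n}$ has eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_n$ and orthonormal eigenvectors $\hat v_j$. Let $\mu_1>\mu_2>\dots$ be the distinct values of the $\lambda_j$, with index sets $I_s$ and multiplicities $m_s$. Put $\Pi_s(x,y)=\sum_{j\in I_s}\phi_j(x)\phi_j(y)$.

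Fix $r$ and let $g_r=\min(\mu_{r-1}-\mu_r,\mu_r-\mu_{r+1})$. Here $\mu_0=\infty$, and $\mu_{r+1}=0$ if $\mu_r$ is the last eigenvalue. Write
$$\ell=\sum_{s<r}m_s,\qquad \phi=(\phi_j)_{j\in I_r},\qquad \hat V=(\hat v_j)_{j\in I_r},$$
and let $\Phi$ be the $n\times m_r$ matrix with rows $n^{-1/2}\phi(X_i)^\top$. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$. The $j$-th largest eigenvalue of a symmetric matrix is $\operatorname{eig}_j$.

### 2.2 Main results

**Definition 2.1 (Local relative ranks).** Let $\theta=\mu_r/g_r$, $a_r=\theta$, and $a_s=\mu_s/(\mu_r-\mu_s)$ for $s\ne r$. Set
$$\rho=\sup_x\sum_s|a_s|\Pi_s(x,x),\qquad \sigma=\sup_x\sum_sa_s^2\Pi_s(x,x),\qquad m=\sup_x\Pi_r(x,x).$$
Define $\sigma_\circ$ like $\sigma$, but without the term $s=r$. Finally, set
$$b(x)=\sum_{s\ne r}a_s\Pi_s(x,x),\qquad \bar b=\sum_{s\ne r}m_sa_s,\qquad \omega=\sup_x|b(x)-\bar b|.$$

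Since $\theta\ge1$ and $|a_s|\le2\theta$, we have
$$1\le\theta m\le\rho,\qquad \theta^2m\le\sigma\le2\theta\rho,\qquad |\bar b|\le\rho,\qquad\omega\le2\rho.\tag{2.1}$$
With the Green function $G=\sum_sa_s\Pi_s$, define $\tilde\mu_r=\mu_r(1+\bar b/n)$ and
$$\Gamma=\frac1n\int(b-\bar b)\,\phi\phi^\top dP+\frac1{n^2}\iint G(x,y)^3\,\phi(x)\phi(y)^\top P(dx)P(dy).$$
The errors are expressed through
$$\varepsilon=\sqrt{\frac{(\rho+\sigma)\log n}n},\quad \beta=\frac{\omega+\theta m}n+\frac{\rho\sigma}{n^2},\quad \eta=\varepsilon+\theta\beta,\quad \kappa=\sqrt{\frac{m\log n}n}+\beta.$$
As $|G|\le\rho$ and $\int G(x,\cdot)^2dP\le\sigma$, the Schur test gives $\|\Gamma\|\le\beta$.

**Theorem 2.2 (Eigenvalues and eigenspaces).** For every $\gamma\ge1$ there are $c,C>0$, depending only on $\gamma$, with the following property. Suppose that Assumption 1 holds and that
$$\frac{(\rho+\sigma)\log n}n\le c,\qquad \frac{\theta\omega}n\le c,\qquad \frac{\theta\rho\sigma}{n^2}\le c.\tag{2.2}$$
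Then, with probability at least $1-n^{-\gamma}$,
$$\max_{j\in I_r}\Big|\frac{\hat\lambda_j}{\tilde\mu_r}-1\Big|\le C\kappa,\tag{2.3}$$
$$\max_{j\le m_r}\Big|\frac{\hat\lambda_{\ell+j}}{\tilde\mu_r}-\operatorname{eig}_j(\Phi^\top\Phi+\Gamma)\Big|\le C\eta\kappa,\tag{2.4}$$
$$\inf_{O\in O(m_r)}\frac{\|\hat VO-\Phi\|_2}{\sqrt{m_r}}\le C\Big(\sqrt{\frac{(\sigma_\circ+m)\log n}n}+\frac{\rho\log n}n+\theta\beta\Big).\tag{2.5}$$

To compare with [SW26], assume their local Weyl law $\Pi_s(x,x)\le Lm_s$. Their relative rank is $\mathbf r_r=\sum_sm_s|a_s|$, so $\rho\le L\mathbf r_r$ and $m\le Lm_r$. By (2.1), condition (1.1) with a small constant depending on $L$ implies (2.2), and $\beta\le C\rho/n$. Moreover,
$$\sigma_\circ+m\le L\Big(\sum_{s\ne r}\frac{m_s\mu_s\mu_r}{(\mu_r-\mu_s)^2}+\mathbf r_r\Big).$$
Hence Theorem 2.2 contains [SW26, Theorem 2.6]. It improves that result in three ways.

* **Range.** If $L=1$, as for invariant kernels on compact homogeneous spaces, then $\omega=0$ after discarding a null set. The product $\theta\mathbf r_r$ may then be of order $n^2/\sigma$ instead of $n/\log n$.
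* **Eigenvalues.** The error term $\mathbf r_r\log n/n$ of [SW26] is resolved into the explicit corrections $\bar b/n$ and $\Gamma$. The bounds hold for each eigenvalue rather than in quadratic mean over the block.
* **Eigenvectors.** The leading term involves $\mu_s^2$ in place of $\mu_s\mu_r$, and the term $\sqrt{\mathbf r_r\log n/n}$ is replaced by its square.

In particular, the eigenvectors are consistent whenever the three ratios in (2.2) tend to zero. None of these requirements can be weakened to boundedness.

**Theorem 2.3 (Optimality of the conditions).** For each ratio in (2.2) there is a sequence of kernels on finite probability spaces, with $r=m_1=1$, such that this ratio stays bounded, the other two tend to zero, and
$$\mathbb P\big(|\langle\hat v_1,\Phi\rangle|\le1/2\big)\to1.$$
The local Weyl law holds with $L=1$ for the first and third ratio, and with $L=2$ for the second. For the second and third ratio, $\langle\hat v_1,\Phi\rangle\to0$ in probability.

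This is a worst-case statement, and a particular kernel may behave better. We do not claim that every term of (2.5) is optimal.

### 2.3 The two steps of the proof

Rescale the kernel so that $\mu_r=1$ and $g_r=1/\theta$. In the sequence space $\ell^2$, put $k_x=(\lambda_j^{1/2}\phi_j(x))_j$. Define $\mathsf Xf=n^{-1/2}(\langle k_{X_i},f\rangle)_{i\le n}$. Then $K=\mathsf X\mathsf X^*$ has the same nonzero eigenvalues as $\hat\Sigma=\mathsf X^*\mathsf X$.

Let $U:\mathbb R^{m_r}\to\ell^2$ be the embedding of the coordinates $I_r$ and let $P_r=UU^*$, so that $\mathsf XU=\Phi$. When the inverse exists, set
$$\hat R=(I+g_rP_r-\hat\Sigma/\tilde\mu_r)^{-1},\qquad W=g_r\hat RU,\qquad M=g_r(U^*W-I).$$

**Proposition 2.4 (Deterministic bounds).** Suppose that $\hat R$ exists, has exactly $\ell$ negative eigenvalues, and satisfies $\|\hat R\|\le4\theta$. If $\delta:=\|W-U\|\le1/10$, then
$$\max_{j\le m_r}|\hat\lambda_{\ell+j}/\tilde\mu_r-1-\operatorname{eig}_j(M)|\le C\delta\|M\|,$$
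$$\inf_O\|\hat VO-\Phi\|_2\le\|\Phi^\top\Phi-I\|_2+2(1+\|\Phi\|)\|\mathsf X(I-P_r)W\|_2.$$

**Proposition 2.5 (Probabilistic bounds).** Let $h=\rho\log n/n$ and $\zeta=\sqrt{\sigma_\circ\log n/n}+h+\theta\beta$. Under (2.2), the following hold with probability at least $1-n^{-\gamma}$.

1. $\hat R$ exists and has exactly $\ell$ negative eigenvalues, $\|\hat R\|\le4\theta$, and $\|W-U\|\le C\eta$.
2. $\|\Phi^\top\Phi-I\|\le C\sqrt{m\log n/n}$.
3. $\|M-(\Phi^\top\Phi-I+\Gamma)\|\le C\eta\kappa$.
4. $\|\mathsf X(I-P_r)W\|_2\le C\sqrt{m_r}\,\zeta$.

By (2.1) and (2.2), $\eta\le C\sqrt c$. Parts 2 and 3 give $\|M\|\le C\kappa$. Theorem 2.2 therefore follows from the two propositions and Weyl's inequality.

## 3 Two examples

### 3.1 The heat kernel on the sphere

Fix $r$ and $d\ge5$. Consider the heat kernel on the $d$-sphere at time $t\le1$ under uniform sampling, as in [SW26, Section 3.1]. Constants here depend on $d$, $r$ and $\gamma$.

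We have $L=1$, $\theta\asymp1/t$, $m_s\asymp s^{d-1}$, and $|a_s|\le Ce^{-cts^2}/(ts^2)$. Thus $\omega=0$ and $\rho+\sigma\le Ct^{-d/2}$. Condition (2.2) holds when $nt^{(d+1)/2}\ge C$, whereas [SW26, Corollary 3.6] needs $nt^{d/2+1}\ge C\log n$. The right-hand sides of (2.3) and (2.5) are at most constant multiples of
$$\sqrt{\frac{\log n}n}+\frac1{n^2t^d}\qquad\text{and}\qquad\sqrt{\frac{\log n}{nt^{d/2}}}+\frac1{n^2t^{d+1}}.$$
The corresponding second terms in [SW26] are $\log n/(nt^{d/2})$ and $\log n/(nt^{d/2+1})$.

### 3.2 Truncated wavelet priors

In [SW26, Section 3.2], $\mu_s=2^{-s(2\alpha-1)}$ and $m_s=2^s$ for $0\le s\le R$, where $2^R\asymp n^{1/(2\alpha+1)}$. Both $L$ and $\theta$ are bounded.

Let $3/4<\alpha<1$. Summing geometric series gives $\sigma\le C2^r$ and $\rho\asymp\mathbf r_r\asymp2^r2^{(2-2\alpha)(R-r)}\le Cn^{2/5}$. For large $n$, the eigenvector error is therefore at most
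$$C\sqrt{2^r\log n/n}.$$
This improves on [SW26, Theorem 2.6] by the factor $2^{(1-\alpha)(R-r)}$, which is a power of $n$ for fixed $r$.

## 4 Proofs of the probabilistic estimates

Write $D=\rho+\sigma$. Condition (2.2) forces $n$ to be large, and (2.1) gives
$$\theta\le\sqrt n,\qquad n^{-1/2}\le\eta,\qquad \theta/n\le\beta,\qquad \theta m/n\le\eta\kappa.\tag{4.1}$$
An event holds *with overwhelming probability* (w.o.p.) if, for each prescribed $q$, it has probability at least $1-n^{-q}$ once $c$ is small enough. Constants $C$ may depend on $q$ and $\gamma$, but not on $c$. An operator is *negligible* if its norm is $O(n^{-10})$, both in $L^2$ and w.o.p. Such terms are smaller than every bound below, and $\simeq$ denotes equality up to their contribution. We write $\mathbb E_i$ for expectation given $X_1,\dots,X_i$.

### 4.1 Two inequalities and a reduction

**Lemma 4.1 ([BLM03, Corollary 3]).** Let $Z$ be a bounded function of independent variables $X_1,\dots,X_n$. Let $Z_i'$ be obtained by replacing $X_i$ with an independent copy, and let $\mathbb E'$ integrate the copies. If $\sum_i\mathbb E'(Z-Z_i')_+^2\le v$ almost surely, then $\mathbb P(Z>\mathbb EZ+s)\le e^{-s^2/(4v)}$ for $s>0$.

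The next lemma is standard. Its proof combines the arguments of [AW02] and [M17].

**Lemma 4.2 (Martingale bound).** Let $d_1,\dots,d_n$ be self-adjoint Hilbert–Schmidt martingale differences with $\|d_i\|\le J$, $\|\mathbb E_{i-1}d_i^2\|\le v/n$ and $\operatorname{tr}\mathbb E_{i-1}d_i^2\le nv$. Then, w.o.p.,
$$\Big\|\sum_id_i\Big\|\le C\big(\sqrt{v\log n}+J\log n\big).$$
The same holds for Hilbert space valued differences with $\|d_i\|\le J$ and $\mathbb E_{i-1}\|d_i\|^2\le v/n$.

*Proof.* Compressions inherit the hypotheses, so we may assume finite dimension. Let $\lambda=\min(1/J,\sqrt{\log n/v})$ and $y_i=\mathbb E\operatorname{tr}(\cosh(\lambda\sum_{j\le i}d_j)-I)$. Since $\mathbb E_{i-1}e^{\pm\lambda d_i}\preceq I+\lambda^2\mathbb E_{i-1}d_i^2$, the Golden–Thompson inequality gives
$$y_i\le y_{i-1}+\frac{\lambda^2v}n(y_{i-1}+n^2).$$
Hence $y_n\le n^2e^{\lambda^2v}\le n^3$, and Markov's inequality applies. The vector case follows by self-adjoint dilation. ∎

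We now pass to a finite sample space. Let $Q$ be the empirical law of $N=\lceil n^{\gamma+50}\rceil$ independent draws from $P$. Unconditionally, $n$ draws from $Q$ have a law within total variation distance $n^2/N$ of $P^{\otimes n}$. Put
$$S=\operatorname{diag}(\lambda_j\vee1),\quad \psi_x=S^{-1/2}k_x,\quad \Lambda=\operatorname{diag}(\lambda_j\wedge1),\quad\Lambda_Q=\int\psi_x\otimes\psi_x\,Q(dx).$$
Then $\|\psi_x\|^2\le\rho$ and $U^*\psi_x=\phi(x)$. Define $\Gamma_Q$ by integrating against $Q$ in the formula for $\Gamma$, with the same integrands. These have Hilbert–Schmidt norm at most $Cn^2$, including the prefactors. Consequently,
$$\mathbb E\|\Lambda_Q-\Lambda\|_2^2+\mathbb E\|\Gamma_Q-\Gamma\|_2^2\le Cn^4/N.$$
Outside an event of probability $Cn^{-\gamma-6}$, we thus have
$$\|\Lambda_Q-\Lambda\|+\|\Gamma_Q-\Gamma\|\le n^{-20}.\tag{4.2}$$

It suffices to prove that the assertions of Proposition 2.5 hold w.o.p. when the $X_i$ are drawn from a fixed law $Q$ that satisfies (4.2) and is supported on a set $\mathcal Y$ of at most $N$ points. We assume this for the rest of the section. The population quantities of Section 2 still refer to $P$. Write
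$$\|f\|_Q^2=\int\langle\psi_x,f\rangle^2Q(dx)\le2\|f\|^2.$$

### 4.2 A norm adapted to the resolvent

Let $H_0=S(I+g_rP_r-\operatorname{diag}(\lambda_j))^{-1}$. This operator is diagonal, and direct computation gives
$$\|H_0\|\le2\theta,\qquad\|H_0^{-1}\|\le1,\qquad H_0U=\theta U,$$
$$\langle\psi_x,H_0\psi_y\rangle=G(x,y),\qquad\|H_0\psi_x\|^2\le D,\qquad\|H_0\psi_x\|_Q^2\le2\sigma.$$
Here we used $\mu_s/(1-\mu_s)^2=a_s+a_s^2$ for $s>r$. In the same way, $B=(\Lambda+hI)^{1/2}(I-P_r)$ satisfies $\|BH_0\psi_x\|^2\le2\sigma_\circ+h\rho$.

Put $u=\kappa\sqrt{n/\log n}\ge\sqrt m$. We use the following test operators $A$ and scales $u_A$.

| $A$ | $\langle\psi_y,\cdot\rangle$, $y\in\mathcal Y$ | $\Lambda_Q^{1/2}$ | $I$ | $U^*$ | $B$ |
|---|---|---|---|---|---|
| $u_A$ | $\rho$ | $\sqrt{2\sigma}$ | $\sqrt D$ | $\theta u$ | $2\zeta\sqrt{n/\log n}$ |

Define
$$\|T\|_*=\max\Big\{\frac{\|T\|}{2\theta},\ \max_A\max_{x\in\mathcal Y}\frac{\|AT\psi_x\|}{u_A}\Big\}.$$
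Then $\|H_0\|_*\le1$ and $\|T\|_*\le C\sqrt n\|T\|$. Every test operator satisfies
$$\beta\sqrt\sigma\,\|AH_0\Lambda_Q^{1/2}\|\le C\eta u_A.\tag{4.3}$$
For the first column this follows from $\sigma\le2\theta\rho$. For the others, the left side is at most $C\theta\beta\sqrt\sigma$. This settles the second and third columns. For the last two, use $\sqrt\sigma\le\varepsilon\sqrt{n/\log n}$.

Let $\hat\Lambda=n^{-1}\sum_i\psi_{X_i}\otimes\psi_{X_i}$. For $\tau\in[0,1]$, set
$$w_\tau=\frac\tau{1+\tau\bar b/n}\in[0,2],\qquad H_\tau=(H_0^{-1}+\tau\Lambda-w_\tau\hat\Lambda)^{-1},$$
with $\|H_\tau\|_*=\infty$ if the inverse does not exist. Note that $\hat R=S^{-1/2}H_1S^{-1/2}$. For fixed $\tau$ we write $H=H_\tau$, and $H^{(i)}$ for the inverse obtained by deleting the $i$-th summand of $\hat\Lambda$.

Suppose that $T$ is self-adjoint and invertible, $\|T\|_*\le6$, $|w|\le2$ and $x\in\mathcal Y$. The Sherman–Morrison formula gives
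$$\Big(T^{-1}-\frac wn\psi_x\otimes\psi_x\Big)^{-1}=T+\frac tn\,T\psi_x\otimes T\psi_x,\qquad t=\frac w{1-w\langle\psi_x,T\psi_x\rangle/n}.\tag{4.4}$$
Here $|t|\le2|w|$, and the rank-one correction has $\|\cdot\|_*$-norm at most $CD/n\le1/4$.

**Lemma 4.3 (Concentration of the truncated norm).** Let $Z_\tau=\min(\|H_\tau\|_*,4)$. For each $\tau$, we have $Z_\tau\le\mathbb EZ_\tau+1/2$ w.o.p.

*Proof.* Since $D\log n\le cn$, it suffices to verify Lemma 4.1 with $v=CD/n$. Let $H_i'$ be the inverse after resampling $X_i$. If $\|H\|_*>5$, two applications of (4.4) show that $\|H_i'\|_*<4$ is impossible. All differences then vanish.

Suppose that $\|H\|_*\le5$. Up to an arbitrarily small error, $\|H\|_*=\mathcal L(H)$ for a functional of one of the forms
$$\mathcal L(T)=\frac{\langle e,Te'\rangle}{2\theta},\qquad\mathcal L(T)=\frac{\langle e,AT\psi_x\rangle}{u_A},$$
where $e,e'$ are unit vectors. Put $f=\sqrt D\,e'/\theta$ in the first case and $f=\psi_x$ in the second. For self-adjoint $T$ with $\|T\|_*\le6$ and $y\in\mathcal Y$,
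$$|\mathcal L(T\psi_y\otimes T\psi_y)|\le C|\langle\psi_y,Tf\rangle|,\qquad\|Tf\|^2+|\langle f,Tf\rangle|\le CD.$$
Up to the same small error, $(Z-Z_i')_+\le|\mathcal L(H-H^{(i)})|+|\mathcal L(H_i'-H^{(i)})|$. By (4.4) and $w_\tau\hat\Lambda\preceq2I-H^{-1}$,
$$\sum_i\mathcal L(H-H^{(i)})^2\le\frac{Cw_\tau}n\langle Hf,\hat\Lambda Hf\rangle\le\frac Cn\big(2\|Hf\|^2-\langle f,Hf\rangle\big)\le\frac{CD}n.$$
The copies are independent of $\mathcal L$ and $H^{(i)}$, so
$$\sum_i\mathbb E'\mathcal L(H_i'-H^{(i)})^2\le\frac C{n^2}\sum_i\|H^{(i)}f\|_Q^2\le\frac{CD}n.\qquad∎$$

### 4.3 Mean and fluctuations of the resolvent

**Lemma 4.4 (Self-improvement).** If $\mathbb EZ_\tau\le3$, then $\|H_\tau-H_0\|_*\le C\eta$ w.o.p.

*Proof. Step 1: truncation.* By Lemma 4.3 and (4.4), $H$ and all $H^{(i)}$ lie w.o.p. in the ball $\mathcal B=\{T:\|T-H_0\|_*\le5\}$. Let $F=H$ if $H\in\mathcal B$, and $F=H_0$ otherwise. Define $F_i$ from $H^{(i)}$ in the same way, so that $F_i$ is independent of $X_i$. Put
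$$t_i(x)=\frac{w_\tau}{1-w_\tau\langle\psi_x,F_i\psi_x\rangle/n},\quad\Delta_i=\frac{t_i(X_i)}nF_i\psi_{X_i}\otimes F_i\psi_{X_i},\quad d_i=(\mathbb E_i-\mathbb E_{i-1})\Delta_i.$$
By (4.4), $F=F_i+\Delta_i$ w.o.p., and these operators always have norm at most $C\theta$. Since $(\mathbb E_i-\mathbb E_{i-1})F_i=0$, we obtain
$$F-\mathbb EF\simeq\sum_id_i,\qquad F_1-\mathbb EF_1\simeq\sum_id_i-(\Delta_1-\mathbb E\Delta_1).\tag{4.5}$$

*Step 2: fluctuations.* By conditional Jensen, conditional second moments of $d_i$ are bounded by those of $\Delta_i$. We compute the latter by integrating $X_i$ first.

We have $\|A\Delta_i\psi_x\|\le Cu_A|\langle\psi_{X_i},F_i\psi_x\rangle|/n$. So Lemma 4.2 applies to $Ad_i\psi_x$ with $J=Cu_A\rho/n$ and $v=Cu_A^2\sigma/n$.

Next, $\|\Delta_i\|\le CD/n$ and $\mathbb E_{i-1}\Delta_i^2\preceq CDn^{-2}\mathbb E_{i-1}F_i\Lambda_QF_i$. The last operator has trace at most $CD^2/n^2$. So the lemma applies to $d_i$ with $J=CD/n$ and $v=CD\theta^2/n$. A union bound over the polynomially many pairs $(A,x)$ gives
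$$\|F-\mathbb EF\|_*\le C\varepsilon\quad\text{w.o.p.}\tag{4.6}$$

Let $(f',\nu)$ be either a unit vector with $\nu=\theta$, or $f'=\psi_y$ with $\nu=\sqrt\sigma$. In both cases $\|F_if'\|_Q\le C\nu$. Integrating $X_i$ yields
$$\mathbb E\langle\psi_x,\Delta_i\psi_x\rangle^2\le\frac{C\rho^2\sigma}{n^2},\qquad\mathbb E\|\Delta_if'\|_Q^2\le\frac{C\sigma\nu^2}{n^2},\tag{4.7}$$
$$|\mathbb E\langle\psi_x,\Delta_i\psi_x\rangle|\le\frac{C\sigma}n,\qquad\|\mathbb E\Delta_if'\|_Q\le\frac{C\theta\nu}n.\tag{4.8}$$
Put $\xi_x=\langle\psi_x,F_1\psi_x\rangle$. By (4.5), (4.7) and the orthogonality of martingale differences,
$$\operatorname{Var}\xi_x\le\frac{C\rho^2\sigma}n,\qquad\mathbb E\|(F_1-\mathbb EF_1)f'\|_Q^2\le\frac{C\sigma\nu^2}n.\tag{4.9}$$

*Step 3: the mean.* We have $H-H_0=H_0(w_\tau\hat\Lambda-\tau\Lambda)H$. Moreover, (4.4) gives $w_\tau F\psi_{X_1}=t_1(X_1)F_1\psi_{X_1}$ w.o.p. Taking expectations and using exchangeability and (4.2), we find for deterministic $f$ that
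$$\begin{aligned}\langle f,(\mathbb EF-H_0)f'\rangle\simeq{}&\int\langle\psi_x,H_0f\rangle\,(\mathbb Et_1(x)-\tau)\,\langle\psi_x,\mathbb EF_1f'\rangle\,Q(dx)\\&+\int\langle\psi_x,H_0f\rangle\operatorname{Cov}\big(t_1(x),\langle\psi_x,F_1f'\rangle\big)\,Q(dx)\\&-\tau\langle H_0f,\Lambda_Q\mathbb E\Delta_1f'\rangle.\end{aligned}\tag{4.10}$$
The choice of $w_\tau$ ensures that
$$t_1(x)=\frac\tau{1-\tau(\xi_x-\bar b)/n}.$$
Let $V=\max_x|\mathbb E\xi_x-\bar b|/n$. Since $|\xi_x-\bar b|\le C\rho$, we have $V\le1$, and (4.9) gives
$$\mathbb Et_1(x)-\tau=\tau^2\frac{\mathbb E\xi_x-\bar b}n+O\Big(V^2+\frac{\rho^2\sigma}{n^3}\Big),\qquad\operatorname{Var}t_1(x)\le\frac{C\rho^2\sigma}{n^3}.\tag{4.11}$$
By (4.9) and (4.11), the covariance in (4.10) has $L^2(Q)$-norm at most $C\rho\sigma\nu/n^2$. Cauchy–Schwarz and (4.8) now show that, up to a negligible contribution,
$$|\langle f,(\mathbb EF-H_0)f'\rangle|\le C(V+\beta)\,\|H_0f\|_Q\,\nu.\tag{4.12}$$
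Taking $f=f'=\psi_x$ and using (4.8) again gives
$$|\mathbb E\xi_x-G(x,x)|\le C(V+\beta)\sigma.\tag{4.13}$$
Since $|G(x,x)-\bar b|\le\omega+\theta m$, it follows that $V\le\beta+C(V+\beta)\sigma/n$. Therefore $V\le2\beta$. Then (4.12) and (4.3) imply
$$\|\mathbb EF-H_0\|\le C\theta^2\beta,\qquad\|\mathbb EF-H_0\|_*\le C\eta.\tag{4.14}$$
Together with (4.6), this proves the lemma. ∎

### 4.4 Proof of Proposition 2.5

*Part 1.* The map $\tau\mapsto Z_\tau$ is continuous for every sample. This includes points of non-invertibility, near which $Z_\tau=4$. Hence $\mathbb EZ_\tau$ is continuous. It starts at a value at most $1$, and by Lemma 4.4 it never lies in $(2,3]$. The conclusion of Lemma 4.4 therefore holds for every $\tau$.

In particular, w.o.p. $\|H_\tau\|\le4\theta$ for all $\tau\in[0,1]\cap n^{-2}\mathbb Z$. The path $H_0^{-1}+\tau\Lambda-w_\tau\hat\Lambda$ is $Cn$-Lipschitz and $\theta\le\sqrt n$, so the whole path is invertible. Its number of negative eigenvalues is thus constant, and equals $\ell$ at $\tau=0$. Part 1 follows from $S\succeq I$, $\hat R=S^{-1/2}H_1S^{-1/2}$ and $W-U=g_rS^{-1/2}(H_1-H_0)U$.

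*Part 2.* Apply Lemma 4.2 with $J=Cm/n$ and $v=Cm/n$, and use (4.2).

*Part 3.* Let $\tau=1$. We now know that $H$ and all $H^{(i)}$ lie w.o.p. in the $\|\cdot\|_*$-ball of radius $C\eta$ around $H_0$. Redefine $F$ and $F_i$ with this ball in place of $\mathcal B$. Then (4.5)–(4.14) remain valid, and in addition
$$\|F_i-H_0\|_*\le C\eta,\qquad|t_i(x)-1|\le C\eta\tag{4.15}$$
hold surely. Since $M=\theta^{-2}U^*(F-H_0)U$ w.o.p., we treat the fluctuation and the mean of the latter matrix.

Put $\varphi_i(x)=\theta^{-1}U^*F_i\psi_x$. By (4.15),
$$\|\phi(x)\|\le u,\qquad\|\varphi_i(x)-\phi(x)\|\le C\eta u,\qquad\int(\varphi_i-\phi)(\varphi_i-\phi)^\top dQ\preceq C\eta^2I.$$
We have $\theta^{-2}U^*\Delta_iU=n^{-1}(\phi\phi^\top+E_i)(X_i)$, with the symmetric matrix
$$E_i=(t_i-1)\varphi_i\varphi_i^\top+(\varphi_i-\phi)\varphi_i^\top+\phi(\varphi_i-\phi)^\top.$$
It satisfies $\|E_i\|\le C\eta u^2$ and $\|\int E_i^2\,dQ\|\le C\eta^2u^2$. Lemma 4.2 and (4.5) give, w.o.p.,
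$$\|\theta^{-2}U^*(F-\mathbb EF)U-(\Phi^\top\Phi-I)\|\le C\eta(\kappa+\kappa^2)\le C\eta\kappa.\tag{4.16}$$

For the mean, let $e,e'$ be unit vectors and write $\phi_e=e^\top\phi$. Apply (4.10) with $f=Ue$ and $f'=Ue'$, and divide by $\theta^2$. The third term is $O(\theta/n)=O(\eta\kappa)$. By (4.1), (4.11) and (4.13),
$$\mathbb Et_1(x)-1=\frac{b(x)-\bar b}n+O(\eta\kappa).$$
Since $e'^\top\mathbb E\varphi_1$ is within $C\eta$ of $\phi_{e'}$ in $L^2(Q)$, the first term equals
$$\frac1n\int(b-\bar b)\phi_e\phi_{e'}\,dQ+O(\eta\kappa).$$

It remains to evaluate the covariance term. The difference $t_1(x)-\xi_x/n$ is a $C\rho/n^2$-Lipschitz function of $\xi_x$. By (4.9), we may thus replace $t_1(x)$ with $\xi_x/n$ at cost $C\eta\rho\sigma/n^2$.

Let $\Delta_i^0=n^{-1}H_0\psi_{X_i}\otimes H_0\psi_{X_i}$. Replacing the three factors of $\Delta_i$ one at a time and using (4.15), we see that $\Delta_i-\Delta_i^0$ satisfies (4.7) with an extra factor $\eta^2$. By (4.5) and $1/n\le\eta^2$, the difference
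$$F_1-\mathbb EF_1-\sum_i(\Delta_i^0-\mathbb E\Delta_i^0)$$
satisfies both bounds of (4.9) with an extra factor $\eta^2$. At a further cost $C\eta\rho\sigma/n^2$, we may therefore compute the covariance from the independent summands $\Delta_i^0$. The result is
$$\frac1{n^2}\int\phi_e(x)\operatorname{Cov}\big(G(x,X_1)^2,\ G(x,X_1)\phi_{e'}(X_1)\big)\,Q(dx).$$
Here $\mathbb EG(x,X_1)^2\le2\sigma$, and $x\mapsto\mathbb E[G(x,X_1)\phi_{e'}(X_1)]$ has $L^2(Q)$-norm at most $C\theta$. So the product of the means contributes $O(\sigma\theta/n^2)=O(\eta\kappa)$. The mean of the product gives the cubic term of $\Gamma_Q$. Hence
$$\|\theta^{-2}U^*(\mathbb EF-H_0)U-\Gamma_Q\|\le C\eta\kappa.$$
With (4.2) and (4.16), this proves Part 3.

*Part 4.* The vectors $\chi_x=(\Lambda+hI)^{-1/2}\psi_x$ satisfy $\|\chi_x\|^2\le n/\log n$ and $\int\chi_x\otimes\chi_x\,dQ\preceq2I$. Lemma 4.2 with $J=v=C/\log n$ gives $\hat\Lambda\preceq C(\Lambda+hI)$ w.o.p. Consequently,
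$$\|\mathsf X(I-P_r)W\|_2=\theta^{-1}\|\hat\Lambda^{1/2}(I-P_r)HU\|_2\le C\theta^{-1}\|BHU\|_2.$$
Since $BH_0U=0$, (4.14) yields $\|B\,\mathbb EF\,U\|_2\le C\theta^2\beta\sqrt{m_r}$.

Further, $\|B\Delta_iU\|_2\le Cu_B\theta\|\varphi_i(X_i)\|/n$ and $\int\|\varphi_i\|^2dQ\le Cm_r$. The vector case of Lemma 4.2, with $J=Cu_B\theta u/n$ and $v=Cu_B^2\theta^2m_r/n$, gives
$$\|B(F-\mathbb EF)U\|_2\le C\theta\zeta(\sqrt{m_r}+\kappa)\quad\text{w.o.p.}$$
As $H=F$ w.o.p. and $\kappa\le1$, Part 4 follows. ∎

## 5 Proof of the deterministic bounds

*Proof of Proposition 2.4.* The compact operator $\hat\Sigma/\tilde\mu_r-g_rP_r=I-\hat R^{-1}$ has exactly $\ell$ eigenvalues above $1$ and no spectrum in $(1-g_r/4,1+g_r/4)$. Since $g_rP_r$ is positive of rank $m_r$, interlacing gives
$$|\hat\lambda_j/\tilde\mu_r-1|\ge g_r/4\qquad\text{for }j\notin I_r.\tag{5.1}$$
Let $\mathcal N=\hat\Sigma/\tilde\mu_r-I=g_rP_r-\hat R^{-1}$. The definitions of $W$ and $M$ imply
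$$\mathcal NW=UM,\qquad\theta\|M\|\le\delta.\tag{5.2}$$
Thus $\|\mathcal Nf\|\le2\|M\|\|f\|$ on the $m_r$-dimensional range of $W$. So $\mathcal N$ has at least $m_r$ eigenvalues of modulus at most $2\|M\|<g_r/4$. By (5.1), these are exactly the ones indexed by $I_r$.

Collect them in a diagonal matrix $\hat D$, and their eigenvectors in an isometry $\hat U$. From (5.1) and (5.2),
$$\|(I-\hat U\hat U^*)W\|\le4\delta,\qquad\hat D\hat U^*W=\hat U^*UM.$$
The first relation and $\|W-U\|=\delta$ show that $\hat U^*U$ and $\hat U^*W$ are within $C\delta$ of the same orthogonal matrix $O$. The second then gives $\|\hat DO-OM\|\le C\delta\|M\|$. Weyl's inequality proves the eigenvalue bound.

For the eigenvectors, let $P_\perp=I-\hat V\hat V^\top$. Applying $\mathsf X$ to (5.2) gives $(K/\tilde\mu_r-I)\mathsf XW=\Phi M$. By (5.1), $\|P_\perp\mathsf XW\|_2\le4\delta\|P_\perp\Phi\|_2$. On the other hand,
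$$\mathsf XW=\Phi(I+\theta M)+\mathsf X(I-P_r)W.$$
Therefore $(1-5\delta)\|P_\perp\Phi\|_2\le\|\mathsf X(I-P_r)W\|_2$.

Finally, let $O'$ be the orthogonal factor in the polar decomposition of $\hat V^\top\Phi$. Using $|1-s|\le|1-s^2|$ for the singular values $s$ of this matrix, we get
$$\|\hat VO'-\Phi\|_2\le\|I-\Phi^\top\hat V\hat V^\top\Phi\|_2+\|P_\perp\Phi\|_2\le\|I-\Phi^\top\Phi\|_2+(1+\|\Phi\|)\|P_\perp\Phi\|_2.\qquad∎$$

## 6 Proof of the optimality statement

*Proof of Theorem 2.3.* On $[N]=\{1,\dots,N\}$ with the uniform law, consider
$$k_0(x,y)=\tfrac12+\tfrac N2\mathbf 1_{x=y},$$
with kernel matrix $K_0$. The eigenvalues of $k_0$ are $1$, with constant eigenfunction, and $1/2$, with multiplicity $N-1$. For $r=1$,
$$L=1,\quad\theta=2,\quad\omega=0,\quad\bar b=N-1,\quad\rho\sim\sigma\sim N,\quad G(x,y)=1+N\mathbf 1_{x=y}.$$
Put $p=N/n$. Then $\Gamma\sim p^2$. For $N=\lceil n^{9/10}\rceil$, (2.4) gives
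$$\operatorname{eig}_1(K_0)=1+p+p^2+o_{\mathbb P}(p^2).\tag{6.1}$$

*The first ratio.* Take $k_0$ with $N=\lceil60n/\log n\rceil$. The first ratio is bounded and the other two tend to zero. Let $n_x$ be the number of observations equal to $x$, and let $j=\lceil10n/N\rceil$. For large $n$,
$$\mathbb P(n_x\ge j)\ge\Big(\frac n{Nj}\Big)^j\Big(1-\frac1N\Big)^n\ge e^{-30n/N}\ge n^{-1/2}.$$
Multinomial counts are negatively associated [JP83], so $\mathbb P(\max_xn_x<j)\le(1-n^{-1/2})^N\to0$. Hence $\hat\lambda_1\ge N\max_xn_x/(2n)\ge5$ with probability tending to one.

The variable $\Phi^\top K_0\Phi=\frac12+\frac N{2n^2}\sum_xn_x^2$ is at least $1$ and has mean at most $1+p/2$. It therefore tends to $1$ in probability. The claim follows from $\hat\lambda_1\langle\hat v_1,\Phi\rangle^2\le\Phi^\top K_0\Phi$.

*The second ratio.* Let $N=\lceil n^{9/10}\rceil$. Give mass $1/2$ to a new point $*$ and spread the rest uniformly over $[N]$. Set $k=2k_0$ on $[N]^2$, $k(*,*)=2(1+p)$, and $k=0$ otherwise.

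The eigenvalues are $1+p$, $1$ and $1/2$, and $\phi_1$ is supported on $*$. We have $L=2$, $\theta\sim1/p$, $\omega\sim N$ and $\rho\sim\sigma\sim2N$. So the second ratio tends to one and the others tend to zero.

The matrix $K$ is block diagonal, and each block has size $n/2+O_{\mathbb P}(\sqrt n)$. The block of $*$ has top eigenvalue $1+p+o_{\mathbb P}(p)$. Conditionally on the block sizes, (2.3) for $k_0$ shows that the other block has top eigenvalue $1+2p+o_{\mathbb P}(p)$. Thus $\langle\hat v_1,\Phi\rangle=0$ with probability tending to one.

*The third ratio.* Let $N=\lceil n^{9/10}\rceil$ and $\mu=1+p^2/2$. On $[N]\times\{-1,1\}$ with the uniform law, set
$$k_1\big((x,s),(y,s')\big)=\mu ss'+\tfrac N2\mathbf 1_{x=y},\qquad k=k_1+\tfrac12.$$
The eigenvalues of $k$ are $\mu$, $1$ and $1/2$, and $\phi_1(x,s)=s$. We have $L=1$, $\omega=0$, $\theta\sim2/p^2$ and $\rho\sim\sigma\sim N$. So the third ratio tends to $2$ and the others tend to zero.

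The kernel $k_1$ has only the eigenvalues $\mu$ and $1/2$, and Theorem 2.2 applies to it. For this kernel, $\bar b=N/(1+p^2)$. Averaging over the signs removes the leading part of $G^3$ and leaves $\Gamma=O(N/n^2)$. The top eigenvalue of its kernel matrix is therefore
$$\lambda'=1+p+p^2/2+o_{\mathbb P}(p^2).$$
Since $K=K_0+\mu\Phi\Phi^\top\succeq K_0$, (6.1) gives $\hat\lambda_1\ge\lambda'+p^2/3$ with probability tending to one.

Write $K=T+\mu\Phi\Phi^\top+\frac12ee^\top$, where $e=n^{-1/2}(1,\dots,1)^\top$ and $T\succeq0$ is the kernel matrix of $\frac N2\mathbf 1_{x=y}$. By Chernoff's bound, $\|T\|=N\max_xn_x/(2n)\le2/3$ with probability tending to one. The eigenvalue equation for $\lambda'$ reads $\mu\Phi^\top(\lambda'-T)^{-1}\Phi=1$. Since $(\hat\lambda_1-T)^{-1}\preceq(\lambda'/\hat\lambda_1)(\lambda'-T)^{-1}$, we obtain
$$1-\mu\Phi^\top(\hat\lambda_1-T)^{-1}\Phi\ge1-\lambda'/\hat\lambda_1\ge p^2/4$$
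with probability tending to one. The eigenvalue equation for $\hat v_1$ gives
$$\langle\hat v_1,\Phi\rangle\big(1-\mu\Phi^\top(\hat\lambda_1-T)^{-1}\Phi\big)=\tfrac12\langle\hat v_1,e\rangle\,\Phi^\top(\hat\lambda_1-T)^{-1}e.$$
As $\hat\lambda_1\ge1$, the right side is at most $\sum_{j\ge0}|\Phi^\top T^je|$ in modulus. The signs in $\Phi$ are independent of $T$, so on $\{\|T\|\le2/3\}$ this sum has conditional mean at most $3n^{-1/2}$. We conclude that
$$|\langle\hat v_1,\Phi\rangle|=O_{\mathbb P}(n^{-1/2}p^{-2})=O_{\mathbb P}(n^{-3/10}).\qquad∎$$
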